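# The Huber M-Estimator Cost with a Self-Tuned Threshold Is a Valid FastICA Contrast for Circular Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex FastICA algorithm with Huber's M-estimator cost has a free threshold. We ask what happens when the FastICA criterion is maximized over this threshold as well as over the separating vector. We consider noise-free mixtures of independent sources of finite power. For every proper source whose modulus is not Rayleigh, the maximizing threshold satisfies the stability condition of Chao and Douglas. For circular sources, at most one of them Gaussian, every global maximizer is a source, and sequential maximization is root-$N$ consistent. No density, higher moment or nonzero kurtosis is needed. The global property fails for a broad class of smooth costs, including the square-root and logarithmic costs of Bingham and Hyvärinen. On the real line, the inequality behind it characterizes Huber's cost among costs whose second derivative has bounded variation.

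## 1 Introduction

Consider the noise-free blind source separation model

$$\mathbf x(k)=\mathbf A\mathbf s(k),\qquad k=1,\dots,N,\tag{1}$$

where $\mathbf A$ is an invertible complex $(m\times m)$ matrix and the sources $s_1,\dots,s_m$ are independent, with zero mean and unit power. All sources are assumed *proper*, meaning $E\{s_i^2\}=0$. A source is *circular* if its law is invariant under all phase rotations.

The complex FastICA algorithm [1] looks for a source by maximizing the difference between the expected cost of an output and that of a Gaussian signal. Chao and Douglas [2], following their real-valued study [3], proposed Huber's cost for this purpose. Their stability condition requires two quantities to have opposite signs. They showed that each is nonzero for some threshold, and pointed out that this does not establish the condition. For practical use they suggested a random threshold.

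Stability is also only a local property. Kurtosis has a global guarantee [4], provided that the kurtoses are finite and nonzero. The usual robust costs can have spurious solutions and can prefer the wrong projection [5,6]. Adaptive choices of the cost, as in [7], are aimed at lowering the asymptotic variance.

Global guarantees for general sources come from functionals such as entropy [8] and, recently, the Wasserstein distance to the Gaussian [9,10]. For the latter, with real sources, consistency of global maximizers is proven in [9] under a moment of order greater than four. A root-$N$ limit law for a local maximizer is proven in [10] for a source with a smooth density and finite Fisher information. Heavy-tailed sources are treated in [11] with a multivariate independence criterion. None of these criteria has the FastICA form.

In this paper, we let the Huber criterion choose its own threshold. This single scalar maximization always meets the stability condition of [2] when the source modulus is not Rayleigh. For circular sources it also gives a globally valid contrast, with root-$N$ accuracy under finite power alone.

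Several of the tools are classical. That subadditivity yields a valid projection index is explained in [8]. Replacing summands one at a time by Gaussians is Lindeberg's method, as used for Zolotarev's ideal metrics [12]. For symmetric real scalars, our contrast is a multiple of the second-order stop-loss distance of Rachev and Rüschendorf [13], and its non-strict subadditivity follows from their work. That argument uses the invariance of the test functions under translation, which radial functions in the plane lack. Our substitute is a bound on the variation of the Huber cost along lines. Restriction to lines was used by Pinelis [14] for one-sided comparisons with smoother radial functions.

## 2 Complex FastICA with the Huber M-Estimator Cost

Let $\mathbf v=\mathbf P\mathbf x$ be the prewhitened mixtures. A unit vector $\mathbf w$ gives an output $y=\mathbf w^T\mathbf v=\mathbf c^T\mathbf s$ with $\|\mathbf c\|=1$. The criterion in [2] is

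$$\big|E\{G_\theta(|y|^2)\}-E\{G_\theta(|n|^2)\}\big|^2,\qquad G_\theta(u)=\begin{cases}u/2,&u<\theta^2,\\ \theta u^{1/2}-\theta^2/2,&u\ge\theta^2,\end{cases}\tag{2}$$

where $n$ is circular Gaussian with unit power. Write $t_+=\max(t,0)$ and define

$$H_\theta(z)=(|z|-\theta)_+^2,\qquad F_y(\theta)=E\{H_\theta(y)\}-E\{H_\theta(n)\}.\tag{3}$$

Since $H_\theta(z)=|z|^2-2G_\theta(|z|^2)$, the criterion (2) equals $F_y(\theta)^2/4$.

For a source $s$, put $r=|s|$, $u=r^2$, $g=G_\theta'$ and

$$S_s(\theta)=2E\{g(u)+ug'(u)-ug(u)\}=E\Big\{\Big(r^2-\theta r-1+\frac{\theta}{2r}\Big)\mathbf 1(r\ge\theta)\Big\}.\tag{4}$$

The stability condition [2, Eq. (9)] then reads

$$S_s(\theta)F_s(\theta)>0.\tag{5}$$

## 3 A Self-Tuned Threshold for the Huber Cost

Maximizing (2) jointly over $\mathbf w$ and $\theta$ amounts to maximizing

$$D(y)=\max_{\theta\ge0}|F_y(\theta)|\tag{6}$$

over $\mathbf w$. The maximum in (6) exists because $F_y$ is continuous and vanishes at $0$ and at infinity. We call any maximizing $\theta$ a *self-tuned threshold* for $y$.

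With $\hat E$ denoting the $N$-sample average, the sample versions are

$$\hat F_y(\theta)=\hat E\{H_\theta(y)\}-e^{-\theta^2}+\sqrt\pi\,\theta\operatorname{erfc}\theta,\qquad \hat D(y)=\max_\theta|\hat F_y(\theta)|.\tag{7}$$

Between consecutive sorted values of $|y(k)|$, the derivative $\hat F_y'$ is strictly convex and so has at most two zeros. The threshold can therefore be found by one sort and $O(N)$ scalar root searches.

We also use these definitions for a zero-mean random vector $y\in\mathbb R^d$, identifying $\mathbb C$ with $\mathbb R^2$. In that case $|\cdot|$ is the Euclidean norm, and $n$ is replaced by the zero-mean Gaussian vector $n_y$ having the covariance of $y$.

## 4 On the Local and Global Validity of the Self-Tuned Cost

All theorems are proven in the Appendix. The first supplies the guarantee missing from [2]. It includes discrete sources such as QAM signals.

**Theorem 1:** *Suppose that $|s_1|^2$ is not exponentially distributed.*

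*(a) We have $D(s_1)>0$, and every self-tuned threshold for $s_1$ satisfies*

$$S_{s_1}(\theta)F_{s_1}(\theta)>D(s_1)^2.\tag{8}$$

*(b) For all unit vectors $\mathbf c$ with $|c_1|$ sufficiently close to $1$, we have $D(\mathbf c^T\mathbf s)\le|c_1|^2D(s_1)$. Thus $s_1$ is a strict local maximizer of $D$, up to phase.*

The main result is global, and it holds in every dimension.

**Theorem 2:** *Let $s_i\in\mathbb R^{d_i}$ be independent and spherically symmetric, with $E\{|s_i|^2\}=1$, and let $\mathbf C_i$ be real $(d\times d_i)$ matrices. Then*

$$D\Big(\sum_i\mathbf C_is_i\Big)\le\sum_i\frac{\|\mathbf C_i\|_F^2}{d_i}D(s_i).\tag{9}$$

*The inequality is strict if its right-hand side is positive and at least two of the $\mathbf C_i$ are nonzero. In particular, circular complex sources satisfy*

$$D(\mathbf c^T\mathbf s)\le\sum_i|c_i|^2D(s_i).\tag{10}$$

*If they are not all Gaussian, the maximizers of $D(\mathbf c^T\mathbf s)$ over unit vectors are exactly the sources with the largest $D(s_i)$, up to phase.*

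For finite data we obtain the parametric rate, including the effect of prewhitening.

**Theorem 3:** *Let the sources be circular, with at most one Gaussian, and let the snapshots be i.i.d. Prewhiten so that $\hat E\{\mathbf v\mathbf v^H\}=\mathbf I$. Choose the rows of $\mathbf W$ in turn, each globally maximizing $\hat D$ among the unit vectors orthogonal to the earlier rows. Then, after a row permutation, the diagonal entries of $\mathbf{WPA}$ have modulus $1+o_P(1)$ and all other entries are $O_P(N^{-1/2})$.*

Circularity cannot be dropped from (10), as Section 6 shows. The remedy is to tune the location of the Huber cost as well. Define

$$F_y(\theta,a)=E\{H_\theta(y-a)\}-E\{H_\theta(n_y-a)\},\qquad D^\star(y)=\sup_{\theta,a}|F_y(\theta,a)|.\tag{11}$$

**Theorem 4:** *(a) If $s$ is spherically symmetric with finite power, then $D^\star(s)=D(s)$.*

*(b) For proper complex sources, $D^\star(s_i)>0$ unless $s_i$ is Gaussian. Inequality (10), its strictness and the description of its maximizers hold for $D^\star$ without circularity.*

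## 5 On the Role of the Huber Cost

One might expect any cost with a tunable scale to behave in this way. The next theorem shows otherwise.

**Theorem 5:** *Let $p>0$. Let $f$ be a smooth, radial, non-polynomial function on $\mathbb C$ with $|\partial^\alpha f(z)|\le C_\alpha(1+|z|)^{p-|\alpha|}$ for every multi-index $\alpha$. Put*

$$f_\theta(z)=\theta^pf(z/\theta),\qquad D_f(y)=\sup_{\theta>0}|E\{f_\theta(y)\}-E\{f_\theta(n)\}|.$$

*For every $K>0$, there are i.i.d. circular unit-power sources $s_1,s_2$ with a smooth positive density such that*

$$D_f\big((s_1+s_2)/\sqrt2\big)>K\,D_f(s_1).\tag{12}$$

The theorem covers $f=\sqrt{1+|z|^2}$ for $p\ge1$ and $f=\log(1+|z|^2)$ for $p>0$. Up to constants and normalization, these generate the costs $\sqrt{a_1+u}$ and $\log(a_2+u)$ of [1]. The Huber family has the same form with $p=2$, but its second derivative jumps.

On the real line, the property in Theorem 4(a) determines the cost.

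**Theorem 6:** *Let $\rho$ be an even $C^1$ function on $\mathbb R$, with $\rho'$ locally absolutely continuous and $\rho''$ of bounded variation. Put $\rho_\theta(x)=\theta^2\rho(x/\theta)$, and let $n$ be real standard Gaussian. The inequality*

$$|E\{\rho(s-a)-\rho(n-a)\}|\le\sup_{\theta>0}|E\{\rho_\theta(s)-\rho_\theta(n)\}|\tag{13}$$

*holds for all real $a$ and all symmetric unit-variance real $s$ if and only if $\rho(x)=\alpha+\beta x^2+\kappa H_t(x)$ for some constants $\alpha,\beta,\kappa$ and $t>0$.*

## 6 Examples

*Constant modulus.* If $|s|=1$, then $-F_s$ is strictly concave on $[0,1]$, and positive and decreasing thereafter. The self-tuned threshold solves $1-\theta=\frac{\sqrt\pi}2\operatorname{erfc}\theta$, giving $\theta\approx0.74$ and $D(s)\approx0.12$. This threshold lies in the range $[0.5,1]$ used in the simulations of [2].

*No bounded range suffices.* Let $\Phi\ne0$ be smooth with compact support in $(0,\infty)$. For small $\eta>0$, subtracting $\eta\Phi'''/2$ from the density of $|n|$ gives the modulus density of a circular unit-power source with $F_s=\eta\Phi$. Condition (5) then fails outside the support of $\Phi$, which can be placed anywhere.

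*Propriety does not imply (10).* Let $s_1,s_2$ have Rayleigh moduli and independent phases uniform on $\{\pm1,\pm j\}$. Then $D(s_i)=0$. For $y=(s_1+s_2)/\sqrt2$, the binomial expansion gives $E\{|y|^8\}=24.5$, whereas $E\{|n|^8\}=24$. Hence $D(y)>0$.

*Independent vector analysis.* Let spherically symmetric sources in $\mathbb C^L$, not all Gaussian, be mixed separately in each of $L$ frequency bins. In bin $b$, let the output have coefficients $c_{ib}$ with $\sum_i|c_{ib}|^2=1$. The weights in (9) are then $L^{-1}\sum_b|c_{ib}|^2$, and they sum to one. Every global maximizer of $D$ therefore selects the same source in all bins.

## 7 Conclusions

The threshold of the Huber cost can be chosen by the FastICA criterion itself. This choice meets the stability condition for all proper sources with non-Rayleigh modulus. For circular sources with at most one Gaussian, it gives a valid and root-$N$ consistent contrast. These results concern maximizers of the criterion. They do not exclude spurious local maxima or assert convergence of the fixed-point iteration from an arbitrary start.

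## 8 Appendix

The function $H_\theta$ has the Lipschitz gradient $2(1-\theta/|z|)_+z$. Off the sphere $|z|=\theta$, its Hessian is

$$Q_\theta(z)=2\Big[\mathbf I-\frac\theta{|z|}\Big(\mathbf I-\frac{zz^T}{|z|^2}\Big)\Big]\mathbf 1(|z|>\theta),\qquad 0\preceq Q_\theta\preceq2\mathbf I.\tag{14}$$

A line meets the sphere in at most two points, so Taylor's formula with integral remainder holds along every segment. In particular, $D^\star$ is finite.

We also use the uniform law of large numbers [15]: for a family that is continuous in a compact parameter and has an integrable envelope, i.i.d. sample averages converge uniformly, almost surely. It applies to $H_\theta(\mathbf c^T\mathbf s)$ for $\|\mathbf c\|\le2$ and $\theta\in[0,\infty]$, with $H_\infty=0$ and envelope $4\|\mathbf s\|^2$.

**Proof of Theorem 1(a):** Write $F,S,D$ for $F_{s_1},S_{s_1},D(s_1)$, and let $\sigma$ be the law of $|s_1|$ minus that of $|n|$. With $x=(r-\theta)_+$,

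$$F=\int x^2\,d\sigma,\qquad F'=-2\int x\,d\sigma,\qquad F''_-=2\sigma([\theta,\infty)),\qquad F''_+=2\sigma((\theta,\infty)),$$

where $F''_\pm$ are the one-sided derivatives of $F'$. Since $\sigma\ne0$, we have $D>0$. The self-tuned thresholds thus form a compact set $\Theta\subset(0,\infty)$.

For $n$, the expectation in (4) equals $[-(r^2-\theta r)e^{-r^2}]_\theta^\infty=0$. Therefore

$$S(\theta)=\int\Big[x^2+\theta x-\frac12\mathbf 1(r\ge\theta)-\frac x{2r}\Big]d\sigma.$$

Direct calculation gives

$$\frac xr=\frac x\theta-\frac{x^2-x^3/r}{\theta^2},\qquad \frac{x^3}r=3\theta^3\int_\theta^\infty\frac{(r-t)_+^2}{t^4}\,dt.$$

Hence, with $\bar F(\theta)=3\theta^3\int_\theta^\infty F(t)t^{-4}dt$,

$$S=F+\Big(\frac1{4\theta}-\frac\theta2\Big)F'-\frac14F''_-+\frac{F-\bar F}{2\theta^2}.\tag{15}$$

Let $\theta\in\Theta$ and $\varepsilon=\operatorname{sgn}F(\theta)$. As $\varepsilon F$ is maximal at $\theta$, we have $F'(\theta)=0$ and $\varepsilon F''_\pm(\theta)\le0$. Moreover, $\bar F(\theta)$ averages $F$ against a positive probability density on $(\theta,\infty)$, and $F$ vanishes at infinity. Thus $\varepsilon\bar F(\theta)<D$, and (15) gives

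$$\varepsilon S(\theta)>D,\tag{16}$$

which is (8). Using $F''_+$ shows that (16) also holds with $\mathbf 1(r>\theta)$ in (4). ∎

The next lemma gives Theorem 1(b) and the local part of Theorem 3. Write $\|y\|_N^2=\hat E\{|y|^2\}$ and $e_i=s_i/\|s_i\|_N$.

**Lemma 1:** *Let $D(s_1)>0$ and let the snapshots be i.i.d. There are $\tau_0>0$ and $M_N=O_P(N^{-1/2})$ such that the following holds with probability tending to one. Every linear combination $y$ of the sources with $\|y\|_N=1$ and $\tau:=(1-|\hat E\{ye_1^*\}|^2)^{1/2}\le\tau_0$ satisfies*

$$-4\tau^2-M_N\tau\le\hat D(y)-\hat D(e_1)\le-D(s_1)\tau^2+M_N\tau.\tag{17}$$

**Proof:** After a phase rotation, $y=\sqrt{1-\tau^2}\,e_1+\tau z$, where $z=\mathbf b^T\mathbf s$, $\|z\|_N=1$ and $\hat E\{ze_1^*\}=0$. The sample covariance of $\mathbf s$ tends to $\mathbf I$. Its off-diagonal entries have variance $1/N$, by independence. Hence $b_1=O_P(N^{-1/2})$ and $\|\mathbf b\|=1+o_P(1)$, uniformly in $z$.

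*The linear term.* Let $M_N=\sup_{\theta,z}|\hat E\{\nabla H_\theta(e_1)\cdot z\}|$, where the dot is the inner product of $\mathbb R^2$. Condition on the samples of $s_1$ and order them by decreasing modulus. The weights $(1-\theta/|s_1(k)|)_+$ then decrease within $[0,1]$. For $l\ne1$, summation by parts gives

$$\sup_\theta\big|\hat E\{(1-\theta/|s_1|)_+s_1^*s_l\}\big|\le\frac1N\max_{t\le N}\Big|\sum_{k\le t}s_1^*(k)s_l(k)\Big|.$$

By Doob's inequality, the right-hand side has second moment at most $4/N$. Together with the bound on $b_1$, this gives $M_N=O_P(N^{-1/2})$.

Since $\|y-e_1\|_N^2=2(1-\sqrt{1-\tau^2})\le2\tau^2$, Taylor's formula yields

$$\sup_\theta|\hat F_y(\theta)-\hat F_{e_1}(\theta)|\le M_N\tau+4\tau^2.\tag{18}$$

This proves the lower bound in (17).

*The quadratic term.* Fix $\theta_0\in\Theta$, with sign $\varepsilon$ as above, and put $Q=Q_{\theta_0}(s_1)$. When $|s_1|=\theta_0$, define $Q$ as the outer limit of (14) if $\varepsilon=1$, and as zero if $\varepsilon=-1$. For small $\delta>0$, let $\eta_\delta(\mathbf s)$ be the least $\eta\ge0$ such that

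$$\varepsilon Q_\theta(\zeta)\preceq\varepsilon Q+\eta\mathbf I\quad\text{whenever }|\theta-\theta_0|\le\delta,\ \ |\zeta-s_1|\le\delta\|\mathbf s\|,\ \ |\zeta|\ne\theta.$$

We have $\eta_\delta\le2$. The choice of $Q$ on the circle ensures that $\eta_\delta\to0$ at every $\mathbf s$ as $\delta\to0$. Thus $E\{\eta_\delta\|\mathbf s\|^2\}\to0$.

Let $0<\tau\le\delta/4$. With probability tending to one, the segment from $e_1$ to $y$ lies within $\delta\|\mathbf s\|$ of $s_1$ at every snapshot. The coefficient vector of $(y-e_1)/\tau$ is within $O(\delta)+o_P(1)$ of a unit vector with first entry zero. The combination defined by such a unit vector is independent of $s_1$ and has real covariance $\mathbf I/2$, by propriety.

Now apply Taylor's formula, and use the law of large numbers on the finitely many coefficients of the quadratic term and on $\eta_\delta\|\mathbf s\|^2$. Uniformly in $y$ and in $|\theta-\theta_0|\le\delta$,

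$$\varepsilon[\hat F_y(\theta)-\hat F_{e_1}(\theta)]\le M_N\tau+\tau^2\Big[\varepsilon E\Big\{\tfrac14\operatorname{tr}Q-\tfrac12s_1\cdot\nabla H_{\theta_0}(s_1)\Big\}+o_\delta(1)+o_P(1)\Big].\tag{19}$$

Here $o_\delta(1)$ is deterministic and tends to zero with $\delta$. The expectation equals $-S(\theta_0)$, under one of the two conventions for the indicator in (4). By (16), for small fixed $\delta$ the bracket is below $-D(s_1)$ with probability tending to one.

*Maximizing over $\theta$.* Cover $\Theta$ by finitely many such open intervals, chosen so that $\varepsilon F_{s_1}>D(s_1)/2$ on each. Outside their union, $|F_{s_1}|$ is bounded away from $D(s_1)$. Take $\tau_0$ small. By (18) and the uniform law, with probability tending to one $|\hat F_y|$ attains its maximum in one of these intervals, with the corresponding sign $\varepsilon$. Applying (19) there proves the upper bound. ∎

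**Proof of Theorem 1(b):** Repeat the last proof with $E$ in place of $\hat E$. Then $e_1=s_1$, $\tau^2=1-|c_1|^2$, and $M_N$ and the $o_P(1)$ terms vanish. ∎

The global results rest on the next two lemmas.

**Lemma 2:** *If $s\in\mathbb R^{d_0}$ is spherically symmetric with finite power, then $D^\star(\mathbf Cs)\le\|\mathbf C\|_F^2D(s)/d_0$ for every real $(d\times d_0)$ matrix $\mathbf C$.*

**Proof:** Fix $\theta>0$ and vectors $a$ and $b\ne0$, and put $q(r)=H_\theta(rb-a)$ for real $r$. Let $\varrho(r)=|rb-a|$ and $\varrho_0=\min_r\varrho(r)$. Except at no more than two points,

$$q''(r)=2|b|^2\Big(1-\frac{\theta\varrho_0^2}{\varrho^3}\Big)\mathbf 1(\varrho>\theta).$$

This is a nondecreasing function of $\varrho\ge\varrho_0$ with values in $[0,2|b|^2]$. Along the line, $\varrho$ first decreases and then increases. So the total variation of $q''$ on $\mathbb R$ is at most $4|b|^2$.

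Put $\phi_b(r)=\frac12[q(r)+q(-r)]$. Then $\phi_b'(0)=0$, and $\phi_b''$ has total variation at most $2|b|^2$ on $(0,\infty)$. Integrating twice gives, for $r\ge0$,

$$\phi_b(r)=\phi_b(0)+\tfrac12\phi_b''(0+)r^2+\int_{(0,\infty)}(r-t)_+^2\,\lambda_b(dt),\tag{20}$$

where $\lambda_b=\frac12d\phi_b''$ has total variation at most $|b|^2$. For $b=0$ this holds with $\lambda_b=0$.

Write $s=RU$ and $n_s=R'U$ in law, with $U$ uniform on the unit sphere and independent of the radii $R,R'$. Since $U$ and $-U$ have the same law,

$$F_{\mathbf Cs}(\theta,a)=E\{\phi_{\mathbf CU}(R)-\phi_{\mathbf CU}(R')\}.$$

Condition on $U$. The first two terms of (20) cancel because $E\{R^2\}=E\{R'^2\}$. What remains is $\int F_s\,d\lambda_{\mathbf CU}$, whose absolute value is at most $|\mathbf CU|^2D(s)$. Finally, $E\{|\mathbf CU|^2\}=\|\mathbf C\|_F^2/d_0$. ∎

**Lemma 3:** *If $x$ has zero mean and finite power, then*

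$$\sup\big\{|F_x(\theta,a)|:\ \big||a|-\theta\big|\ge R\big\}\to0\quad\text{as }R\to\infty.$$

**Proof:** The Hessian (14) vanishes inside the sphere. Outside it, its derivatives are $O(1/|z|)$ uniformly in $\theta$. If $R\ge2K$, the Hessian therefore varies by $O(K/R)$ on the ball of radius $K$ about $-a$. Hence $H_\theta(x-a)$ differs from its second-order Taylor polynomial at $x=0$ by at most

$$|x|^2\big[O(K/R)+\mathbf 1(|x|>K)\big].$$

The same bound holds for $n_x$, and the polynomial has equal expectations for $x$ and $n_x$. Let $R\to\infty$ and then $K\to\infty$. ∎

**Proof of Theorem 2:** Let $n_i$ be independent copies of the $n_{s_i}$, independent of the sources. Put $y=\sum_i\mathbf C_is_i$ and

$$z_i=\sum_{l<i}\mathbf C_ls_l+\sum_{l>i}\mathbf C_ln_l.$$

Replacing one summand at a time gives

$$F_y(\theta,a)=\sum_iE\{F_{\mathbf C_is_i}(\theta,a-z_i)\}.\tag{21}$$

Taking $a=0$ and applying Lemma 2 to each term proves (9).

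For strictness, relabel so that $\mathbf C_1\ne0$, $D(s_1)>0$ and $\mathbf C_2\ne0$. Let $\theta$ be self-tuned for $y$. The vector $z_1$ is Gaussian and not identically zero, so it is unbounded. By Lemma 3, with positive probability $|F_{\mathbf C_1s_1}(\theta,-z_1)|$ is at most half its bound in Lemma 2. The estimate of the first term in (21) is therefore strict.

Multiplication by $c\in\mathbb C$ is a real $(2\times2)$ matrix of squared Frobenius norm $2|c|^2$, which gives (10). A circular law is determined by that of its modulus, so a non-Gaussian circular source has $D>0$. If a unit vector $\mathbf c$ has two nonzero entries, then either (10) is strict or its right-hand side is zero. In both cases $D(\mathbf c^T\mathbf s)<\max_iD(s_i)$. ∎

**Proof of Theorem 3:** At each stage, the candidates are the combinations of the sources that have unit sample power and are sample-orthogonal to the earlier outputs. Assume inductively that the earlier outputs are, up to phase, within $O_P(N^{-1/2})$ in $\|\cdot\|_N$ of distinct $e_i$, $i\in I$. The random set $I$ takes only finitely many values.

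For $l\notin I$, orthogonalize $e_l$ against these outputs and normalize. This gives a candidate $y_l$ within $O_P(N^{-1/2})$ of $e_l$. If only one index remains, the last output is $y_l$ up to phase.

Otherwise $D_I=\max_{l\notin I}D(s_l)>0$. The next output $y$ has coefficients $o_P(1)$ on $I$, and

$$\hat D(y)\ge\max_{l\notin I}\hat D(y_l)=D_I+o_P(1).$$

By the uniform law, compactness and Theorem 2, $y$ is within $o_P(1)$ of a phase multiple of some $e_l$ with $l\notin I$ and $D(s_l)=D_I$. Use Lemma 1 for this source, applying its upper bound to $y$ and its lower bound to $y_l$. As $\hat D(y)\ge\hat D(y_l)$, we get

$$D_I\tau^2\le M_N\tau+O_P(1/N).$$

Thus $\tau=O_P(N^{-1/2})$, which completes the induction. The sample covariance of $\mathbf s$ tends to $\mathbf I$, so the same bounds hold for the coefficient vectors, which are the rows of $\mathbf{WPA}$. ∎

**Proof of Theorem 4:** Part (a) is Lemma 2 with $\mathbf C=\mathbf I$.

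For (b), suppose that $D^\star(s)=0$. Differentiating twice in $\theta$ shows that $s$ and $n$ give equal probability to every disc. Open half-planes are increasing unions of discs, so the two laws agree by the Cramér–Wold theorem.

Rotation and scaling give $D^\star(cs)=|c|^2D^\star(s)$. Hence (21) proves (10) for $D^\star$.

For strictness, relabel as before, so that $z_1$ is a nondegenerate circular Gaussian. By Lemma 3, there is an $R$ such that $|F_{c_1s_1}(\theta,a-z_1)|\le\frac12|c_1|^2D^\star(s_1)$ on the event $\big||a-z_1|-\theta\big|\ge R$. It suffices to bound the probability of this event below, uniformly in $a$ and $\theta$.

By rotation, take $a\ge0$. If $\theta\ge a+1+R$, the event contains $\{|z_1|\le1\}$. Otherwise it contains $\{|z_1+2R+2|\le1\}$. Both have fixed positive probability. The description of the maximizers follows as in Theorem 2. ∎

**Proof of Theorem 5:** Fix an integer $\ell$ with $2\ell>p+2$, and a nonzero smooth real function $b$ with compact support in $(1,2)$. For $\omega\ge1$, put

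$$\beta(z)=b(|z|)\cos(\omega|z|),\qquad \sigma=\eta\,\omega^{-2\ell}\Delta^\ell\beta,$$

where $\Delta$ is the Laplacian. Let $p_n$ be the density of $n$. We have $\sup|\sigma|=O(\eta)$ uniformly in $\omega$, and $\sigma$ integrates $1$ and $|z|^2$ to zero. For a small fixed $\eta>0$, the function $p_n+\sigma$ is therefore a smooth positive circular density of unit power. Give $s_1$ and $s_2$ this density.

For smooth $\psi$, move $\Delta^\ell$ onto $\psi$ and integrate by parts $q$ times in the radius. This gives

$$\Big|\int\psi\sigma\Big|\le C_q\,\omega^{-q}\max_{2\ell\le|\alpha|\le2\ell+q}\ \sup_{1\le|z|\le2}|\partial^\alpha\psi(z)|.\tag{22}$$

Since $|\partial^\alpha f_\theta(z)|\le C_\alpha(\theta+|z|)^{p-|\alpha|}$, it follows that $D_f(s_1)=O(\omega^{-q})$ for every $q$.

For $y=(s_1+s_2)/\sqrt2$, testing at scale $\theta/\sqrt2$ gives

$$2^{p/2}D_f(y)\ge\Big|2\int(f_\theta*p_n)\,\sigma+\int f_\theta\,(\sigma*\sigma)\Big|.\tag{23}$$

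Take $\theta=\xi/\omega$, with $\xi>0$ fixed. For $\theta\le1$ we have $|f_\theta(z)|\le C_0(1+|z|)^p$, so each derivative of $f_\theta*p_n$ is bounded on the annulus uniformly in $\theta$. By (22), the first integral in (23) is $O(\omega^{-q})$ for every $q$. After integration by parts and rescaling, the second equals

$$\eta^2\xi^{p+2-4\ell}\,\omega^{-p-2}\int(\Delta^{2\ell}f)(x)\,(\beta*\beta)(\xi x/\omega)\,dx.\tag{24}$$

Here $\Delta^{2\ell}f$ is integrable and $\beta*\beta$ is uniformly bounded. For fixed $x$, we have $\omega|z-\xi x/\omega|=\omega|z|-\xi x\cdot z/|z|+o(1)$ uniformly on the annulus. The product formula for cosines and the Riemann–Lebesgue lemma then give

$$(\beta*\beta)(\xi x/\omega)\to\frac12\int b(|z|)^2\cos(\xi x\cdot z/|z|)\,dz.$$

So the integral in (24) tends to a positive multiple of the Fourier transform of $\Delta^{2\ell}f$ at radius $\xi$.

If this limit vanished for all $\xi>0$, then $\Delta^{2\ell}f=0$. The Fourier transform of the tempered distribution $f$ would be supported at the origin, and $f$ would be a polynomial. Hence some $\xi$ gives $D_f(y)\ge c\,\omega^{-p-2}$ for large $\omega$, with $c>0$. Taking $q>p+2$ and $\omega$ large proves (12). ∎

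**Proof of Theorem 6:** Sufficiency follows from Theorem 4(a). For necessity, write

$$\rho(x)=\alpha+\beta x^2+\int_{(0,\infty)}H_t(x)\,\nu(dt),$$

where $\nu=\frac12d\rho''$ is a finite signed measure.

Let $\psi$ be smooth with compact support in $(0,L)$ and $|\psi|\le1$, and extend it to an odd function. For $a>L$, the function $\Phi(x)=\psi(x-a)+\psi(x+a)$ is odd. For small $\eta>0$, subtracting $\eta\Phi'''$ from the standard Gaussian density defines a symmetric unit-variance variable $s$. Integration by parts gives, for every real $a'$,

$$F_s(t,a')=2\eta\,[\Phi(a'+t)-\Phi(a'-t)].$$

Thus, for $t>0$,

$$F_s(t,0)=4\eta\,\psi(t-a),\qquad F_s(t,a)=4\eta\,\psi(t)-2\eta\,\psi(2a-t).$$

Since $\theta^2H_t(x/\theta)=H_{\theta t}(x)$, inequality (13) implies

$$\Big|\int\psi\,d\nu\Big|-\frac12|\nu|([2a-L,\infty))\le\sup_{\theta>0}|\nu|\Big(\Big[\frac{a-L}\theta,\frac{a+L}\theta\Big]\Big).$$

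Let $a\to\infty$. The intervals on the right have logarithmic length tending to zero, so the supremum tends to $\max_t|\nu|(\{t\})$. Taking the supremum over $\psi$ and $L$ shows that the total mass of $|\nu|$ is at most the mass of its largest atom. Hence $\nu=\kappa\delta_t$ for some $\kappa$ and $t$. ∎
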